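\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newtheorem*{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\Rs}{R_{\star}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\rho}{\varrho}

\title{The pushed-to-pulled transition of a screened Coulomb gas\\
by superposition of conductors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the mean-field energy of a $d$-dimensional gas with Coulomb, screened
Coulomb or delta repulsion, confined by a smooth radial subharmonic potential
and enclosed by a spherical hard wall. Cunden, Facchi, Ligab\`o and Vivo found
its equilibrium measure and a universal formula for its excess free energy. We
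give a short proof of both results. The equilibrium measure is an average of
the charge distributions of concentric conducting balls, and the wall simply
shrinks the balls that do not fit. The Euler--Lagrange conditions are then
evident, and the free energy follows from the mutual energy of two nested
conductors. No integral of Bessel functions is needed. The transition is of
third order, unless the gas is unscreened and the Laplacian of the potential
vanishes at its edge.
\end{abstract}

\section{Introduction}

Repelling particles in a trap settle into a droplet of finite size. A wall
placed outside the droplet leaves it unchanged (the \emph{pulled} phase), while
a wall that cuts into it costs free energy (the \emph{pushed} phase). The two
regimes are separated by a very weak phase transition: the cost typically grows
as the cube of the displacement of the wall. This behaviour is familiar from
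the log-gases of random matrix theory~\cite{DM06,MS14,CMV16}.

The setting is that of~\cite{CFLV18}. For a large number of particles, the gas
is described by a probability measure $\rho$ on $\R^d$, $d\ge1$, with energy
\begin{equation}
\EE[\rho]=\frac12\langle\rho,\rho\rangle+\int V\,\de\rho,
\qquad
\langle\rho,\rho'\rangle=\iint\Phi(x-y)\,\de\rho(x)\,\de\rho'(y).
\end{equation}
We put $\EE[\rho]=+\infty$ unless both integrals converge absolutely. The
kernel solves
\begin{equation}\label{eq:green}
\D\Phi=\Omega_d\,\delta,\qquad \D=-a^2\Delta+m^2,
\end{equation}
where $\Omega_d$ is the area of the unit sphere and $a,m\ge0$ are not both
zero. For $a>0$ we write $\Phi(x)=\varphi(|x|)$. There are three cases.
\begin{itemize}
\item \emph{Yukawa} ($a,m>0$):
$\Phi=\Omega_d\int_0^\infty e^{-m^2t}h_t\,\de t$, where
$h_t(x)=(4\pi a^2t)^{-d/2}e^{-|x|^2/4a^2t}$.
\item \emph{Coulomb} ($m=0$): $a^2\varphi(r)=r^{2-d}/(d-2)$, or $-\log r$ if
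$d=2$.
\item \emph{Delta} ($a=0$): $\Phi=\Omega_d\,m^{-2}\delta$, and finite energy
requires a density in $L^2$.
\end{itemize}
Note that $\varphi'<0$ and $m^2\varphi\ge0$. Let $B_R$ be the closed ball of
radius $R$ about the origin. The \emph{excess free energy} $F(R)$ is the
minimum of $\EE$ over probability measures on $B_R$, minus its minimum over
probability measures on $\R^d$.

Cunden, Facchi, Ligab\`o and Vivo computed $F$ for the Coulomb gas
in~\cite{CFLV17}. In~\cite{CFLV18} they announced the solution for the whole
family~\eqref{eq:green}, and explained it by the work done against the
electrostatic pressure. Their proof appeared in~\cite[Section~4]{CFLV19}. It
determines the general form of a minimiser, and finds the constants in it from
the Euler--Lagrange equations, using a shell formula and properties of Bessel
functions. The positivity of the solution and its free energy are treated in
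further steps. Recent work~\cite{FIT26,BLY26,LW27} concerns the different
problem of a Coulomb or Riesz gas pushed by a flat wall.

Here we obtain all parts of the result from a single construction, under the
following hypothesis.

\begin{assumption}
$V(x)=v(|x|)$, where $v\in C^2[0,\infty)$ is not constant, and $r^{d-1}v'(r)$
is nondecreasing and vanishes at $r=0$. If $m=0$, then $a^2r^{d-1}v'(r)\ge1$
for some $r$.
\end{assumption}

Thus $v'\ge0$ and $\Delta V\ge0$. The increasing, strictly convex $C^3$
potentials of~\cite{CFLV19} (with the growth condition imposed there for $m=0$)
are included. Put $\ell=-\varphi/\varphi'$ if $a>0$, put $\ell=0$ if $a=0$, and
define
\begin{equation}\label{eq:q}
q(r)=\Big(a^2+\frac{m^2}{d}\,r\,\ell(r)\Big)r^{d-1}v'(r)
+\frac{m^2}{d}\int_0^r t^dv'(t)\,\de t .
\end{equation}
We shall see that $q$ is continuous and nondecreasing, with $q(0)=0$. It
reaches the value $1$: by assumption if $m=0$, and because the last integral
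diverges as $r\to\infty$ if $m>0$. Let $\Rs$ be the smallest solution of
$q(r)=1$. We write $\sigma_r$ and $\tau_r$ for the uniform probability measures
on $\partial B_r$ and on $B_r$, and $\wedge,\vee$ for minimum and maximum.

\begin{theorem}[cf.\ \cite{CFLV18,CFLV19}]
Let $V$ satisfy the Assumption.
\begin{enumerate}
\item[(i)] For every $R>0$, $\EE$ has a unique minimiser $\rho_R$ on $B_R$. For
$R\ge\Rs$ it equals $\rho_{\Rs}$, which is also the unique minimiser on $\R^d$.
For $R\le\Rs$,
\begin{equation}\label{eq:rho}
\rho_R=\frac1{\Omega_d}\,\D\big(\mu(R)-V\big)\,\one_{B_R}\,\de x+c(R)\,\sigma_R .
\end{equation}
If $a>0$, the pair $\mu(R),c(R)$ is the unique solution of the linear system
\begin{align}
\mu-v(R)&=\ell(R)\Big(v'(R)+\frac{c}{a^2R^{d-1}}\Big),\label{eq:sys1}\\
\frac{m^2R^d}{d}\,\mu+c&=1-a^2R^{d-1}v'(R)+m^2\int_0^Rv(r)\,r^{d-1}\de r,
\label{eq:sys2}
\end{align}
and $c(R)>0$ for $R<\Rs$, while $c(\Rs)=0$. If $a=0$, then $c=0$ and $\mu$ is
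given by~\eqref{eq:sys2}.

\item[(ii)] The excess free energy is
\begin{equation}\label{eq:F}
F(R)=\frac12\int_{R\wedge\Rs}^{\Rs}\frac{c(r)^2}{a^2r^{d-1}}\,\de r
\qquad(a>0).
\end{equation}
For $a=0$ the integrand is replaced by $m^2\big(\mu(r)-v(r)\big)^2r^{d-1}$.

\item[(iii)] $F\in C^2(0,\infty)$, and $F(R)/(\Rs-R)^3\to C_\star$ as
$R\uparrow\Rs$, where
\begin{equation}\label{eq:C}
C_\star=\frac{\Rs^{d-1}}{6}\times
\begin{cases}
\big(a\,\Delta V+m^2\ell\, v'/a\big)^2\big|_{|x|=\Rs}&(a>0),\\[2pt]
m^2\,v'(\Rs)^2&(a=0).
\end{cases}
\end{equation}
If $v\in C^3$, then $F'''$ has left limit $-6C_\star$ and right limit $0$ at
$\Rs$. One has $C_\star>0$ unless $m=0$ and $\Delta V=0$ on $\partial B_{\Rs}$.
For convex $v$ this exception can occur only if $d=1$, $m=0$ and $v''(\Rs)=0$.
\end{enumerate}
\end{theorem}

The idea is to build the gas from conductors. Let $\omega_r$ be the unit charge
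on $B_r$ whose potential is constant on $B_r$. We show that the free gas is an
average of the measures $\omega_r$, and that a wall at $R$ replaces $\omega_r$
by $\omega_{r\wedge R}$.

The first half of this idea is borrowed from Buyarov and
Rakhmanov~\cite{BR99}. For the logarithmic kernel on the line, they wrote the
equilibrium measure as an integral of Robin measures, and the external field as
an integral of Green functions. For $m=0$ our conductors are spheres, and the
construction reduces to the use of Newton's theorem in~\cite{CFLV17}. Two other
ingredients are also familiar: a truncated kernel is the potential of a smeared
charge (see, e.g.,~\cite{PS17}), and nested conductors have orthogonal
increments, as do the circle averages of the Gaussian free field~\cite{DS11}.
Our contribution is to combine these ideas for the screened gas with a wall.

\section{Constrained equilibrium measure}

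We need one standard fact. If $\eta\ne0$ is a difference of two probability
measures, and $\langle\eta,\eta\rangle$ converges absolutely, then
\begin{equation}\label{eq:pos}
\langle\eta,\eta\rangle>0 .
\end{equation}
This is clear for $a=0$. For $a>0$ we recall the usual argument. With
$|x_0|=1$,
\[
\Phi(x)-\Phi(x_0)=\Omega_d\int_0^\infty e^{-m^2t}\big(h_t(x)-h_t(x_0)\big)\de t .
\]
(For $m=0$, both sides have radial derivative $-a^{-2}|x|^{1-d}$.) The sign of
the integrand does not depend on $t$, so Fubini's theorem applies. Since $\eta$
has total mass zero, we get
$\langle\eta,\eta\rangle
=\Omega_d\int_0^\infty e^{-m^2t}\|h_{t/2}*\eta\|_2^2\,\de t>0$.

The next lemma solves the variational problem and gives the free energy at the
same time.

\begin{lemma}
Suppose that:
\begin{enumerate}
\item[(a)] $\omega_r$, $r>0$, is a weakly continuous family of probability
measures on $B_r$, with
\[
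\Phi*\omega_r=W(r)-g_r,\qquad g_r\ge0\text{ on }\R^d,\qquad g_r=0\text{ on }B_r,
\qquad W\in C^1(0,\infty);
\]
\item[(b)] $V=v(0)+\int_0^\infty g_r\,\de q(r)$, where $q$ is continuous and
nondecreasing, $q(0)=0$, $q(\Rs)=1$, and $\int_0^{\Rs}|W|\,\de q<\infty$.
\end{enumerate}
Then for $R\le\Rs$ the unique minimiser of $\EE$ on $B_R$ is
\begin{equation}\label{eq:mix}
\rho_R=\int_0^{\Rs}\omega_{r\wedge R}\,\de q(r)
=\int_0^R\omega_r\,\de q(r)+\big(1-q(R)\big)\,\omega_R ,
\end{equation}
and $\Phi*\rho_R+V$ equals a constant $\mu(R)$ on $B_R$. Moreover $\rho_{\Rs}$
is the unique minimiser on $\R^d$, and
\begin{equation}\label{eq:master}
F(R)=-\frac12\int_{R\wedge\Rs}^{\Rs}\big(1-q(r)\big)^2\,W'(r)\,\de r .
\end{equation}
\end{lemma}

\begin{proof}
Clearly~\eqref{eq:mix} is a probability measure on $B_R$. Put
$\mu(R)=v(0)+\int_0^{\Rs}W(r\wedge R)\,\de q(r)$. By (a) and (b),
\[
e_R:=\Phi*\rho_R+V-\mu(R)=\int_R^\infty g_r\,\de q(r)-\big(1-q(R)\big)\,g_R .
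\]
Hence $e_R=0$ on $B_R$, and $e_{\Rs}\ge0$ everywhere. These are the
Euler--Lagrange conditions.

Let $\rho$ be a probability measure of finite energy, carried by $B_R$ if
$R<\Rs$. Expanding the square gives\footnote{All terms converge absolutely.
Indeed, $\mu(R)-V\le\Phi*\rho_R\le\mu(R)-v(0)$ on $B_R$, and on all of $\R^d$
if $R=\Rs$. Also, for $a>0$,
$|\Phi|*\rho_R\le|\Phi*\rho_R|+\mathrm{const}$, because $\Phi$ is bounded below
on bounded sets and has constant sign outside $B_1$.}
\begin{equation}\label{eq:square}
\EE[\rho]-\EE[\rho_R]=\int e_R\,\de\rho
+\frac12\langle\rho-\rho_R,\rho-\rho_R\rangle .
\end{equation}
By~\eqref{eq:pos} this is positive unless $\rho=\rho_R$. This proves both
statements about minimisers, and shows that $F(R)=0$ for $R\ge\Rs$.

For $R<\Rs$, use~\eqref{eq:square} to expand $\EE[\rho_R]$ around $\rho_{\Rs}$.
Since $e_{\Rs}=0$ on $B_R$,
\[
F(R)=\frac12\langle\eta,\eta\rangle,\qquad
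\eta=\rho_R-\rho_{\Rs}=\int_R^{\Rs}(\omega_R-\omega_r)\,\de q(r).
\]
Of two nested conductors, the smaller lies where the potential of the larger is
constant. So $\langle\omega_r,\omega_t\rangle=W(r\vee t)$, and for
$r,t\in[R,\Rs]$,
\[
\langle\omega_R-\omega_r,\omega_R-\omega_t\rangle=W(R)-W(r\wedge t)
=-\int_R^{\Rs}\one_{u<r}\,\one_{u<t}\,W'(u)\,\de u .
\]
Integration against $\de q(r)\,\de q(t)$ turns each indicator into $1-q(u)$,
which gives~\eqref{eq:master}.
\end{proof}

It remains to exhibit the conductors and to read off the constants. We begin
with the simpler case.

\section{Delta-interaction}\label{sec:delta}

Let $a=0$. The conductors are the uniform balls $\omega_r=\tau_r$. They satisfy
(a) with
\[
W(r)=\frac{d}{m^2r^d},\qquad g_r(x)=W(r)\,\one_{|x|>r}.
\]
By~\eqref{eq:q} we have $W\,\de q=v'\,\de r$, so (b) is just
$v(|x|)=v(0)+\int_0^{|x|}v'\,\de r$.

The Lemma gives $\Omega_d\,m^{-2}\rho_R=\mu(R)-V$ on $B_R$. This
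is~\eqref{eq:rho} with $c=0$, and~\eqref{eq:sys2} says that its mass is one.
The definition of $\mu$ reads $\mu(r)-v(r)=(1-q(r))W(r)$, and
$-W'=m^2r^{d-1}W^2$. So the integrand in~\eqref{eq:master} satisfies
$-(1-q)^2W'=m^2(\mu-v)^2r^{d-1}$. This proves (i) and (ii) for $a=0$.

\section{Coulomb and Yukawa interactions}\label{sec:yukawa}

Let $a>0$ and $m\ge0$, and set
\[
s(r)=-a^2r^{d-1}\varphi'(r)>0,\qquad
b(r)=\frac{m^2}{d}\,r^d\varphi(r)\ge0,\qquad Z=s+b .
\]
In radial form, \eqref{eq:green} says that $s(0+)=1$ and
$s'=-m^2r^{d-1}\varphi\le0$. It follows that
\begin{equation}\label{eq:Z}
Z'=\frac{m^2}{d}\,r^d\varphi' .
\end{equation}

\paragraph{The conductors.}
Flatten the kernel inside $B_r$, putting $\Phi_r(x)=\varphi(|x|\vee r)$. Then
$\D\Phi_r$ equals $m^2\varphi(r)$ inside the ball and zero outside it, and the
kink adds a surface density $-a^2\varphi'(r)$. That is,
\[
\D\Phi_r=\Omega_d\,Z(r)\,\omega_r,\qquad
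\omega_r:=\frac{b(r)\,\tau_r+s(r)\,\sigma_r}{Z(r)} .
\]
The function $f=\Phi-\Phi_r$ has compact support, so
$\Omega_df=(\D\Phi)*f=\Phi*\D f=\Omega_d\big(\Phi-Z(r)\,\Phi*\omega_r\big)$ as
distributions. Therefore $\Phi*\omega_r=\Phi_r/Z(r)$. This holds at every
point, since both sides are continuous.\footnote{This is the usual continuity
of volume and single-layer potentials. For $d=1$, $\Phi$ is continuous. For
$d\ge2$, $s\le1$ gives $\varphi(t)=O(t^{3/2-d})$ as $t\to0$, while $\omega_r$
gives mass $O(\varepsilon^{d-1})$ to any ball of radius $\varepsilon$. So the
charge within distance $\varepsilon$ of a point contributes
$O(\varepsilon^{1/2})$ to the potential there, uniformly in the point.}
Thus (a) holds, with
\[
W=\frac{\varphi}{Z},\qquad
g_r(x)=\frac{\big(\varphi(r)-\varphi(|x|)\big)_+}{Z(r)} .
\]
By~\eqref{eq:Z} we have $\varphi Z'=b\,\varphi'$, whence
\begin{equation}\label{eq:W}
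W'=\frac{s\,\varphi'}{Z^2}=-\frac{(s/Z)^2}{a^2r^{d-1}} .
\end{equation}

\paragraph{The weights.}
Put $\lambda=-v'/\varphi'=a^2r^{d-1}v'/s$. The numerator is nondecreasing and
starts at $0$, and the denominator is positive and nonincreasing. So $\lambda$
is nondecreasing and $\lambda(0+)=0$. By Tonelli's theorem,
\begin{equation}\label{eq:taylor}
\int_0^t\big(\varphi(r)-\varphi(t)\big)\,\de\lambda(r)
=-\int_0^t\varphi'(u)\,\lambda(u)\,\de u=v(t)-v(0).
\end{equation}
Definition~\eqref{eq:q} reads $q=Z\lambda-\int_0^rZ'\lambda\,\de t$,
by~\eqref{eq:Z}. Hence $q(0)=0$ and $\de q=Z\,\de\lambda\ge0$.
So~\eqref{eq:taylor} is the representation of $V$ required in (b). It also
shows that $\int_0^{\Rs}|W|\,\de q=\int_0^{\Rs}|\varphi|\,\de\lambda$ is
finite. The Lemma therefore applies.

\paragraph{The constants.}
Let $R\le\Rs$. Only the last term of~\eqref{eq:mix} charges the wall. It does
so uniformly, with mass
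\begin{equation}\label{eq:c}
c(R)=\big(1-q(R)\big)\,\frac{s(R)}{Z(R)} ,
\end{equation}
which is positive for $R<\Rs$ and zero at $\Rs$. Applying $\D$ to
$\Phi*\rho_R=\mu(R)-V$ in the open ball gives the rest of~\eqref{eq:rho},
and~\eqref{eq:sys2} says that the total mass is one. At a point of the wall,
$\Phi*\omega_r=\varphi(R)/Z(r)$ for all $r\le R$. So~\eqref{eq:mix} gives
\[
\mu(R)-v(R)=\varphi(R)\Big(\lambda(R)+\frac{c(R)}{s(R)}\Big),
\]
which is~\eqref{eq:sys1}. The linear system is nonsingular because
$m^2\ell\ge0$. Finally, \eqref{eq:W} and~\eqref{eq:c} give
\[
-(1-q)^2\,W'=\frac{c^2}{a^2r^{d-1}},
\]
so~\eqref{eq:master} is~\eqref{eq:F}. This proves (i) and (ii) for $a>0$.

\section{Order of the transition and order parameter}

We now prove (iii). In every case $W$ is smooth and $q$ is $C^1$ on
$(0,\infty)$. By~\eqref{eq:master}, $F'=\frac12(1-q)^2W'$ for $R\le\Rs$ and
$F'=0$ for $R\ge\Rs$. Since $q(\Rs)=1$, it follows that $F\in C^2$ and that
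\[
\frac{F(R)}{(\Rs-R)^3}\longrightarrow C_\star=-\frac16\,q'(\Rs)^2\,W'(\Rs)
\qquad\text{as }R\uparrow\Rs .
\]
If $v\in C^3$, then $q\in C^2$, and $F'''=q'^2W'+O(1-q)$ tends to $-6C_\star$
from the left.

For $a=0$, Section~\ref{sec:delta} gives $-q'^2W'=m^2r^{d-1}v'^2$. For $a>0$,
\eqref{eq:W} gives $-q'^2W'=(s\lambda')^2/(a^2r^{d-1})$, and differentiating
$s\lambda=a^2r^{d-1}v'$ gives
\[
s\lambda'=r^{d-1}\big(a^2\Delta V+m^2\ell\,v'\big).
\]
This proves~\eqref{eq:C}. Next, $v'(\Rs)>0$, since otherwise $v'$ would vanish
on $[0,\Rs]$ and $q(\Rs)$ would be zero. Hence $C_\star>0$ whenever $m>0$. If
$m=0$, then $C_\star>0$ exactly when $\Delta V=v''+(d-1)v'/r$ is positive at
$\Rs$. For convex $v$ this is automatic when $d\ge2$. The proof of the Theorem
is complete.\qed

\medskip
The exception in (iii) does occur, even for strictly convex potentials. Take
$d=1$, $a=1$, $m=0$, and let $V$ be the even polynomial with $V(0)=0$ and
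$V''(x)=\frac{15}{8}(1-x^2)^2$. Then $\Rs=1$ and $c(R)=\int_R^1V''\,\de x$, so
$F(R)$ vanishes to seventh order.

For $a>0$, \eqref{eq:c} gives $c'(\Rs)=-s(\Rs)\lambda'(\Rs)$ from the left.
Thus $C_\star=c'(\Rs)^2/(6a^2\Rs^{d-1})$, the form given in~\cite{CFLV18}. The
order parameter identified there is the pressure on the wall.
Formula~\eqref{eq:F} yields it directly: for $R<\Rs$,
\[
p(R)=-\frac{F'(R)}{\Omega_dR^{d-1}}=\frac{c(R)^2}{2\,\Omega_d\,a^2R^{2d-2}}>0,
\]
while $p(R)=0$ in the pulled phase.

\section{Conclusions}

For the kernels~\eqref{eq:green} and the radial potentials considered here, the
constrained gas is the average~\eqref{eq:mix} of nested conductors. Its
positivity and the Euler--Lagrange conditions both come from the monotonicity
of one function $q$. The Coulomb, Yukawa and delta free energies are the single
formula~\eqref{eq:master}. In it, $1-q(r)$ is the total weight of the
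conductors that do not fit inside $B_r$, and $1/W(r)$ is the capacity of that
ball. The exponent $3$ arises because this weight enters squared and, apart
from the exception in (iii), vanishes linearly at $\Rs$.

The Lemma makes no use of the operator $\D$. It would be natural to test
hypothesis (b) for other kernels whose conductors are known, and for nested
families of sets other than balls.

\end{document}
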